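# Verifiable, Parallel, and Error-Correcting Inference Are Equivalent at Low Depth in Algebraic Border Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a converse to the known algebraic proof systems for exact inference in graphical models. The setting is nonuniform complex arithmetic with zero tests, where a verifier must be correct for all factor tables. Take any noninteractive proof system with proof length $P$ and verification cost $V$, where $V$ is at least the input size. We turn it into an inference algorithm in which about $P$ processors perform about $V$ operations each, correct errors in a third of the values they broadcast, and leave a verifiable transcript. The algorithm computes the partition function in the limit, in the sense of border complexity. The overhead is polynomial in the number $m$ of factors, the depth of the verifier, and $\log V$.

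For interactive proofs with private coins and any depth, we show that message lengths $p_1,\dots,p_r$ and cost $V$ force border complexity $O(m^3V\prod_i(p_i+1))$. In this model, therefore, noninteractive verification saves at most essentially a square root, and $r$ rounds save at most essentially an $(r+1)$th root. For the triangle model we determine the exact tradeoff exponents.

## Introduction

**Graphical Models and Verified Inference.** Exact inference in a factor graph amounts to summing a product of local tables over all configurations of the variables. Because this is expensive, one would like to delegate it to many unreliable machines and check the outcome cheaply.

Karimi, Kaski, and Koivisto (2020) showed how to do so, building on Williams (2016) and the Camelot template of Björklund and Kaski (2016). Suppose the graph has $m$ factors, $D$ states per variable, and a set of $k$ variables whose removal leaves treewidth $w$. They encode the result in a univariate polynomial of degree roughly $D^{k+1}m$. When the residual graph dominates the cost, one evaluation of the polynomial takes roughly $D^{w+1}m$ operations. Independent evaluations give parallelism, redundant evaluations give error-correction, and one random evaluation gives verification. At the best balance, verification costs about the square root of inference.

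**A Question of Limits.** This design raises two questions. First, is the square root a feature of polynomial interpolation, or a limit of verification itself? Second, is it a coincidence that parallelism, error-correction, and verifiability arrive together?

A general proof system need not resemble the template. Its verifier may branch and apply nonlinear tests of huge degree, its proofs need not be unique, and its prover has unlimited power. The definition gives no hint that the verified value can be computed efficiently, let alone in parallel on faulty hardware.

**The Algebraic Setting.** We answer both questions for proof systems that, like the one above, treat table entries as field elements. Fix the graph and its domains. The partition function is then a polynomial $F$ of degree $m$ in the $N$ table entries. We count arithmetic operations and zero tests over $\mathbb C$. Programs are nonuniform: they may depend on the graph and on the verifier's coins, but not on the tables.

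In a *parallel scheme*, processors work in stages, and each broadcasts one number per stage. The *work* bounds the operations of one processor in one stage. The *depth* bounds both the number of stages and the depth of the local circuits. The scheme is *error-correcting* if each stage produces a Reed–Solomon codeword in which a third of the entries can be corrected. An error-correcting scheme is thus the Camelot template, applied once per stage. Precise definitions follow in the next section.

**Our Contribution: A Converse for Proof Systems.** Our first theorem shows that the iterated template captures all low-depth noninteractive proofs, up to taking limits. We write $O^*(\cdot)$ to hide factors polynomial in $d$, $\Delta$, and $\log V$.

**Theorem 1** *Let $F$ be a complex polynomial of degree at most $d$ in $N$ variables, and let $V\ge\max(N,P)$.*

*(a) Suppose $F$ has a one-round algebraic proof system with proof length $P$, cost $V$, and depth $\Delta$. Then $F$ is a limit of polynomials of degree at most $d$ that have parallel schemes with $P+1$ processors, work $O^*(V)$, and depth $O^*(1)$.*

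*(b) If $F$ has a parallel scheme with $P$ processors, work $V$, and depth $\Delta$, then it has an error-correcting scheme with $O^*(P)$ processors, work $O^*(V)$, and depth $O^*(1)$.*

*(c) If $F$ has an error-correcting scheme with $P$ processors, work $V$, and depth $\Delta$, then it has a noninteractive algebraic proof system with proof length $O^*(P)$, cost $O^*(V)$, and depth $O^*(1)$. The proof is the transcript of the scheme.*

After closing under limits, the three properties therefore hold for the same polynomials with the same resources, up to $O^*(1)$ factors. In particular, the unlimited prover can be replaced, in the limit, by $O^*(PV)$ operations on faulty processors.

Our second theorem needs no depth bound and allows any amount of interaction. We write $\underline L(F)$ for the *border complexity* of $F$, the least circuit size that suffices to approximate its coefficients arbitrarily well.

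**Theorem 2** *Let $F$ be a complex polynomial of degree at most $d$. Suppose $F$ has an $r$-round algebraic proof system, with public or private coins, in which the prover's messages have lengths $p_1,\dots,p_r$ and the verifier has cost $V$. Then, with an absolute implied constant,*

$$\underline L(F)=O\Big(d^3\,V\prod_{i=1}^r(p_i+1)\Big).\tag{1}$$

The verifier reads the messages, so (1) gives $V=\Omega\big((\underline L(F)/m^3)^{1/(r+1)}\big)$ for every factor graph. For example, take a fixed graph of treewidth $w$. A noninteractive algebraic verifier of cost $O(D^{(w+1-\delta)/2})$ would give border complexity $O(D^{w+1-\delta})$, below the $D^{w+1}$ bound of variable elimination.

The product in (1) is tight in the exponent for every fixed $r$. Let $\omega$ be the exponent of matrix multiplication over $\mathbb C$. Let $K_{n,a}$ be the factor graph on $n$ variables with one factor for each nonempty set of at most $a$ variables.

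**Theorem 3** *Fix $r\ge1$ and let the number $D$ of states grow. All proof systems below are algebraic and have $r$ rounds.*

*(a) For the triangle of three pairwise factors, every proof system with message lengths at most $p$ and cost $V$ has $(p+1)^rV=\Omega(D^\omega)$. For every $2\le v\le\omega$ there is one with $V\le D^{v+o(1)}$ and $p\le D^{(\omega-v)/r+o(1)}$.*

*(b) Fix $a$ and $\delta>0$. If some $K_{n,a}$ has proof systems of cost $O(D^{(n-\delta)/(r+1)})$, then it has border complexity $O(D^{n-\delta})$. Conversely, if some $K_{k,a}$ with $k\ge a$ has exact circuits of size $O(D^{k-\delta})$, then $K_{n,a}$ with $n=(r+1)k$ has proof systems of cost $O(D^{(n-\delta)/(r+1)})$.*

Up to the distinction between exact and border circuits, part (b) says that beating the sum-check cost $D^{n/(r+1)}$ for any one $r$ is the same problem as beating exhaustive summation.

The theorems assume no hardness hypothesis, but they are tied to the model. They make no claim about bit complexity, numerical stability, or the cost of finding the constants in the programs. They do not cover verifiers that compare magnitudes or inspect bits, and their conclusions are over $\mathbb C$. When the verifier's tests are affine in the claim and the messages, we show that no limit is needed. We do not know whether the limit can be removed in general.

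**Related Work.** The closest earlier result is due to Bürgisser (2004), who extends Kaltofen (1987) and also credits unpublished work of Lickteig. He proves that if $z=F(x)$ can be decided cheaply *without a prover*, even with randomness, then a low-degree $F$ has small border complexity. This is the case $r=0$ of Theorem 2, with a better dependence on $d$. We borrow his plan of perturbing a degenerate equation and then solving it in power series. A prover introduces many unknowns and equations, possibly exponentially many. Our task is to regularize them and discard all but the number that (1) allows.

On the constructive side, the sum-check protocol is due to Lund et al. (1992). Noninteractive proofs for further problems appear in Akmal et al. (2023). Williams and Xi (2026) handle general small-space computations, using integrality tests that lie outside our model. Goenka and Jhanwar (2026) apply recently announced subexponential counting algorithms to the sum-check prover. Such algorithms are one reason to measure verification against the true complexity of inference. Lower bounds for noninteractive or few-round proofs are known in communication and query models (Klauck 2003; Aaronson and Wigderson 2009; Gur and Rothblum 2017). In our model the verifier holds the whole input.

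Theorem 1(c) adapts the observation of Björklund and Kaski (2016) that a Camelot algorithm is a proof system. The upper bound in Theorem 3(a) adapts their triangle-counting construction. Theorem 1(b) combines batch evaluation along a curve (Williams 2016; see also Yu et al. 2019) with a universal circuit in the spirit of Valiant (1976). Polynomial codes were used for fault-tolerant parallel computation by Spielman (1996). The main new results are the converse statements, Theorems 1(a) and 2.

## Factor Graphs, Proof Systems, and Parallel Schemes

This section fixes the computational models. Throughout, $d\ge1$, $\Delta\ge1$, and $V\ge2$.

**Mathematical Preliminaries.** A *circuit* has input nodes, complex constants, and gates $+,-,\times$ of fan-in two. Its *size* is its number of nodes. Limits of polynomials are coefficientwise, and $\underline L(F)$ is the least $S$ such that $F$ is a limit of polynomials with circuits of size at most $S$.

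A circuit of size $S$ and depth $\Delta$ can be run on power series in $t$, truncated after $t^d$, in size $O(d^2S)$ and depth $O(\Delta\log(d+1))$. We also use basic facts on dimension and normalization of complex varieties (Shafarevich 2013).

**Factor Graphs.** Let the variables have finite domains $\mathcal D_1,\dots,\mathcal D_n$, and let the factor $f_j$ be a table indexed by the configurations of a subset $S_j$ of the variables. Collect all table entries into $x\in\mathbb C^N$. The *partition function* is

$$F(x)=\sum_{v\in\mathcal D_1\times\cdots\times\mathcal D_n}\ \prod_{j=1}^m f_j(v_i:i\in S_j).$$

Unnormalized marginals are values of partition functions with added indicator factors. Until the last section, $F$ may be any polynomial of degree at most $d$.

**Algebraic Proof Systems.** A *verifier* consists of a finite probability space $\Omega$ of coin outcomes, of any size, and a finite computation tree for each $\rho\in\Omega$. It receives $x\in\mathbb C^N$ and a claim $z\in\mathbb C$. A *step* does one of the following:

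- reads an input or a constant;
- performs one of $+,-,\times,\div$;
- receives one number from the prover;
- branches on whether a value is zero.

A *run* is a path in a tree, ending in acceptance or rejection. Division by zero rejects.

Communication takes $r$ rounds. In round $i$ the verifier sends a vector of computed values, whose length depends only on $i$, and the prover replies with $p_i$ complex numbers. The prover is an arbitrary function of $x$, $z$, and the verifier's messages so far. It does not see $\rho$.

The verifier is an *algebraic proof system* for $F$ if, for all $x$ and $z$,

$$z=F(x)\iff\text{some prover is accepted with probability greater than }1/2.\tag{2}$$

The *cost* $V$ is the largest number of steps in a run, so $V\ge\sum_ip_i$. The *depth* is the longest chain of arithmetic steps in a run in which each step uses the result of the previous one. For $r=1$ we call $p_1$ the *proof length*. The system is *noninteractive* if, in addition, the verifier's message is empty.

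**Example.** The system of Karimi, Kaski, and Koivisto (2020) works over $\mathbb C$ when its random point is drawn from a large enough finite set. Its verifier makes two zero tests. One compares the received polynomial with the true one at the random point. The other compares $z$ with a sum of values of the received polynomial.

**Parallel Schemes.** A *parallel scheme* with $P$ processors, work $V$, and depth $\Delta$ has at most $\Delta$ stages. In each stage, each processor evaluates its own circuit of size at most $V$ and depth at most $\Delta$, and broadcasts the single output. The circuit may read $x$ and all values broadcast in earlier stages. The last value broadcast by the first processor must be $F(x)$.

The scheme is *error-correcting* if, for every $x$ and every stage, the $P$ values are the evaluations at $1,\dots,P$ of a polynomial of degree less than $P/3$. Any $\lfloor P/3\rfloor$ wrong values in a stage can then be corrected in $P\log^{O(1)}P$ operations (Gao 2003). Each processor can do this before using the values. The errors may be adversarial and may move from stage to stage.

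## From a Proof System to a Small Regular System

This section converts an arbitrary proof system into a square system of equations with an invertible Jacobian and at most

$$Q=\prod_{i=1}^r(p_i+1)$$

unknowns. There are three reductions.

**First Reduction: A Tree of Equations.** A *pattern* consists of the following data:

1. a set $A\subseteq\Omega$ of probability greater than $1/2$;
2. an accepting run for each $\rho\in A$;
3. partitions $\Pi_1,\dots,\Pi_r$ of $A$, each refining the previous one;
4. for each $i$ and each pair $\rho,\rho'$ in different classes of $\Pi_i$, a *separating position* within the verifier's first $i$ messages.

There are finitely many patterns. The partition $\Pi_i$ is meant to record which coin outcomes look alike to the prover in round $i$.

A pattern defines a rooted tree. The root is at level $0$ and carries the unknown $z$. For $1\le i\le r$, the nodes at level $i$ are the classes of $\Pi_i$, and each carries $p_i$ fresh unknowns. The leaves, at level $r+1$, are the elements of $A$. Edges follow containment. Write $y=(y_1,\dots,y_q)$ for all the unknowns, with $y_1=z$.

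For each leaf $\rho$, execute its run symbolically, using the unknowns at its ancestors as the claim and the replies. Keep each value as a formal numerator and denominator, without cancellation. Let $g_1,\dots,g_J\in\mathbb C[x,y]$ be the numerators of all values that these runs find to be zero. Let $h$ be the product of

- all denominators,
- the numerators of all values that the runs find to be nonzero, and
- for each separating position, the numerator of the difference of the two values sent there.

Each $g_j$ belongs to a leaf and involves only $x$ and the unknowns above that leaf. All the $g_j$ of one leaf are computed by one circuit of size $O(V)$, whose depth is $O(\Delta)$ if the verifier has depth $\Delta$. Put

$$\mathcal S=\{(x,y):g_1=\dots=g_J=0,\ h\ne0\}.$$

We claim that, for every pattern,

$$z=F(x)\quad\text{on }\mathcal S.\tag{3}$$

Given $(x,y)\in\mathcal S$, define a prover as follows. If the first $i$ messages equal the symbolic messages of some $\rho\in A$ evaluated at $(x,y)$, it replies with the values at the level-$i$ ancestor of $\rho$. Otherwise it replies arbitrarily. This is well defined, because $h\ne0$ ensures that different classes of $\Pi_i$ produce different messages. By induction on the steps, each $\rho\in A$ follows its prescribed run and accepts. Now (2) gives (3).

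Conversely, for any $x$, take a successful prover for the claim $F(x)$. Its accepted outcomes, their runs, and the equality of their messages define a pattern, and its replies give a point $(x,y)$ of the corresponding $\mathcal S$. Thus finitely many projections cover $\mathbb C^N$. We fix a pattern for which

$$\mathcal S\text{ projects onto a Zariski-dense subset of }\mathbb C^N.\tag{4}$$

**Remark.** Only (3) and (4) are used below. They also hold when $F$ and the verifier have rational constants and (2) holds modulo every sufficiently large prime. Indeed, a complex counterexample to (3) gives one over a number field. That counterexample reduces modulo every large prime that splits completely in the field, and there are infinitely many such primes.

If (4) failed for every pattern, a nonzero integer polynomial $a(x)$ would vanish on all the projections. By the Nullstellensatz, for each pattern a power of $ah$ would lie in the ideal of the $g_j$ over $\mathbb Q$. Then $a$ would vanish at all points modulo every large prime, which is impossible. So Theorems 1(a) and 2 apply to these prime-field systems as well, with conclusions over $\mathbb C$.

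**Second Reduction: Making the Jacobian Invertible.** The equations can be very degenerate. A test of $(z-F(x))^2=0$ has zero derivative at its solution. It may also be impossible to drop any equation. For example, let $\ell_1,\dots,\ell_J$ define distinct lines through a point of the plane. The equations $\prod_{i\ne j}\ell_i=0$ isolate the point, but no proper subset of them does.

We overcome both problems with the deformation to the normal cone (Fulton 1998, Chapter 5). We will find sets $I\subseteq\{2,\dots,q\}$ and $B\subseteq\{1,\dots,J\}$ with $|I|+|B|=q$, constants $a_i$ and $c_j$, an integer $e\ge1$, a point $x_0$, and a holomorphic map $y(x,s)$ near $(x_0,0)\in\mathbb C^N\times\mathbb C$. They will satisfy

$$y_i(x,s)=a_i\ \ (i\in I),\qquad g_j\big(x,y(x,s)\big)=s^ec_j\ \ (j\in B),\tag{5}$$

$$z(x,0)=F(x),\tag{6}$$

and, for all small $s\ne0$,

$$\big(\partial g_j/\partial y_i\big)_{j\in B,\,i\notin I}\ \text{ is invertible at }\big(x_0,y(x_0,s)\big).\tag{7}$$

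Introduce coordinates $u_1,\dots,u_J,\varepsilon$, and let $\mathcal X$ be the Zariski closure of

$$\{(x,y,u,\varepsilon):\varepsilon\ne0,\ u_j=g_j(x,y)/\varepsilon\text{ for all }j\}.$$

This variety is irreducible of dimension $N+q+1$, and $g_j=\varepsilon u_j$ holds on it. By the principal ideal theorem, every component of $\mathcal X\cap\{\varepsilon=0\}$ has dimension $N+q$.

If $(x,y)\in\mathcal S$, then $(x,y,0,\varepsilon)\in\mathcal X$ for every $\varepsilon\ne0$, and hence also for $\varepsilon=0$. By (4), one component $\mathcal Y$ of $\mathcal X\cap\{\varepsilon=0\}$ contains such points for a Zariski-dense set of $x$. So the coordinates of $x$ are algebraically independent on $\mathcal Y$, and $h$ does not vanish identically on $\mathcal Y$. All $g_j$ vanish on $\mathcal Y$. By (3), we have $z=F(x)$ on the dense subset where $h\ne0$, and therefore on all of $\mathcal Y$.

Extend $x$ to a transcendence basis of the function field of $\mathcal Y$ by adding $q$ of the coordinates $y_i,u_j$. Call them $\tau=(y_I,u_B)$; this defines $I$ and $B$. The coordinate $z$ is not among them, because it equals $F(x)$.

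Let $\mathcal X'$ be the normalization of $\mathcal X$, and let $\mathcal Y'$ be an irreducible divisor of $\mathcal X'$ that maps onto $\mathcal Y$. A general point of $\mathcal Y'$ has three properties:

- Both $\mathcal X'$ and $\mathcal Y'$ are smooth there. For $\mathcal X'$, this holds because normal varieties are smooth in codimension one.
- It lies on no other component of $\{\varepsilon=0\}$.
- The functions $(x,\tau)$ are local holomorphic coordinates on $\mathcal Y'$. This holds because they define a dominant map between complex varieties of equal dimension.

Near this point, $\varepsilon$ is a unit times the $e$th power of a local equation of $\mathcal Y'$, for some $e\ge1$. Absorbing an $e$th root of the unit gives a local equation $s$ with $\varepsilon=s^e$. Then $(x,\tau,s)$ are local coordinates on $\mathcal X'$, so $y$ is a holomorphic function of them. It satisfies

$$\big(y_I,\ g_B(x,y)\big)=\big(\tau_I,\ s^e\tau_B\big).$$

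Differentiate this identity with respect to $\tau$. For $s\ne0$ the right side has an invertible derivative. By the chain rule, the $q\times q$ Jacobian of $(y_I,g_B)$ with respect to $y$ is invertible. It is block triangular, with an identity block and the block in (7). Finally, let $x_0$ be the $x$-coordinate of the chosen point, and fix $\tau$ at its value $(a,c)$ there. This yields (5), (6), and (7).

Let $F_s$ be the Taylor polynomial of degree $d$ of $z(\cdot,s)$ at $x_0$. Since $z(x,s)$ is holomorphic and $\deg F\le d$, equation (6) gives

$$\lim_{s\to0}F_s=F.\tag{8}$$

From now on we fix a small $s\ne0$ and aim to compute $F_s$ exactly.

**Third Reduction: Pruning the Tree.** Substitute $y_i=a_i$ for $i\in I$, and keep only the equations $g_j-s^ec_j=0$ for $j\in B$. This is a square system on our tree with an invertible Jacobian. Its size may still depend on $|\Omega|$.

Define the *surplus* of a nonroot node to be the number of equations in its subtree minus the number of unknowns in its subtree. The unknowns of a subtree occur only in the equations of that subtree, and their Jacobian columns are linearly independent. Hence every surplus is nonnegative.

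If a node has surplus zero, delete its subtree together with its equations and unknowns. The remaining equations do not involve the deleted unknowns. The Jacobian was block triangular with square diagonal blocks, so the remaining Jacobian is invertible. Repeat until every nonroot node has surplus at least one.

Let $n_i$ be the number of surviving nodes at level $i$, and let $q_i$ be the number of surviving unknowns at levels at most $i$. All equations lie at leaves and the system is square. Therefore the surpluses at level $i$ sum to $q_{i-1}$, and so $n_i\le q_{i-1}$ for $1\le i\le r+1$. It follows that

$$q_0=1,\qquad q_i\le q_{i-1}+n_ip_i\le(p_i+1)\,q_{i-1}\quad(1\le i\le r).\tag{9}$$

Thus at most $Q$ unknowns, $Q$ equations, and $Q$ leaves survive.

Write the pruned system as $G(x,v)=0$, where $v$ lists the surviving unknowns and includes $z$. The corresponding coordinates of $y(x,s)$ form a holomorphic solution $v(x)$. Let $M$ be the Jacobian of $G$ with respect to $v$ at $(x_0,v(x_0))$. It is a constant invertible matrix.

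**Remark.** If the $g_j$ are affine in $y$, as in sum-check and the Camelot template, then no limit is needed. The projection in (4) is constructible, so it contains a nonempty Zariski-open set. Choose $x_0$ in that set so that the coefficient matrix has maximum rank. For $x$ near $x_0$, the solutions of $g=0$ form an affine space in which $h\ne0$ is dense, so $z=F(x)$ on the whole space. Keep the rows and columns of a maximal invertible submatrix and set the free unknowns to zero. The unknown $z$ is not free. This replaces the second reduction, and everything below then holds with $F$ in place of $F_s$.

## Inference without the Prover

We next solve the pruned system in power series and account for the cost, first sequentially and then in parallel.

**The Lifting Recurrence.** Put $x(t)=x_0+t(x-x_0)$ and expand $v(x(t))=\sum_{k\ge0}v^{[k]}t^k$. The vector $v^{[0]}$ is constant. For $k\ge1$, comparing coefficients of $t^k$ in $G(x(t),v(x(t)))=0$ gives

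$$Mv^{[k]}=-b^{[k]},\qquad b^{[k]}=[t^k]\,G\Big(x(t),\sum_{l<k}v^{[l]}t^l\Big).\tag{10}$$

Here $[t^k]$ extracts a coefficient. After $d$ steps we obtain $F_s(x)=\sum_{k=0}^dz^{[k]}$.

**Solving the Linear Systems.** Multiplying by a dense $M^{-1}$ could cost $Q^2$, which may exceed (1). We use the tree instead. Each row of $M$ is supported on the at most $V+1$ unknowns above its leaf.

Perform Gaussian elimination on the columns in order of decreasing level. For each column, take as pivot any unused row with a nonzero entry there, and clear the column in the other unused rows. A pivot exists because $M$ is invertible.

Each row stays supported on the unknowns above its own leaf. To see this, let the current column belong to a node $\nu$. Every unused row with a nonzero entry in this column has its leaf below $\nu$. Deeper columns have already been cleared, so the pivot row is supported on $\nu$ and its ancestors. These nodes lie above the leaf of every row being updated.

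Consequently each row is updated at most $V+1$ times, and each row of the final triangular system has at most $V+1$ nonzero entries. All pivots and multipliers are constants. Replaying the updates on a right-hand side and substituting back is therefore a circuit of size $O(QV)$.

**The Total Cost.** The equations of one leaf have a circuit of size $O(V)$, and at most $Q$ leaves survive. So each $b^{[k]}$ costs $O(d^2QV)$ operations, and each linear solve costs $O(QV)$. The $d$ steps of (10) give a circuit for $F_s$ of size $O(d^3QV)$. This bound does not depend on $s$. Together with (8), this completes the proof of Theorem 2.

**Distributing the Work.** Now let $r=1$ and $p_1=P$. The pruned system has at most $P+1$ equations and equally many unknowns. Assign one equation and one unknown to each processor, and let any spare processors broadcast zero.

For $k=1,\dots,d$, use two stages. In the first, processor $j$ broadcasts entry $j$ of $b^{[k]}$. This takes size $O(d^2V)$ and depth $O(\Delta\log(d+1))$. In the second, it broadcasts entry $j$ of $-M^{-1}b^{[k]}$. This takes size $O(P+1)=O(V)$ and depth $O(\log V)$. A final stage sums the $z^{[k]}$.

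The result is a parallel scheme for $F_s$ with $P+1$ processors, work $O(d^2V)$, and depth $O(d\Delta+\log V)$. Together with (8), this proves Theorem 1(a).

## Error-Correction and Verification from Parallelism

We now start from any parallel scheme for $F$ with parameters $P,V,\Delta$. Its processors run unrelated circuits, possibly of exponential degree. We will interpolate between these circuits while keeping the degree of the interpolant small.

**Removing the Constant Terms.** Replace $x$ by $tx$. Every value $a$ in the scheme becomes a polynomial in $t$ whose constant term $a_0$ does not depend on $x$. Call $a'=a-a_0$ its *deviation*. A constant has deviation zero, and

$$(a\pm b)'=a'\pm b',\qquad (ab)'=b_0a'+a_0b'+a'b'.$$

On deviations, every gate therefore has the form

$$(a',b')\mapsto\alpha a'+\beta b'+\gamma a'b'\tag{11}$$

with constant *parameters* $\alpha,\beta,\gamma$. It suffices to compute the coefficients of $t,\dots,t^d$ of each broadcast value, since $F(x)=F(0)+\sum_{k=1}^d[t^k]F(tx)$.

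**One Circuit for All Processors.** Fix a stage and put $W=N+P\Delta+V=O(\Delta V)$. We build a layered circuit $U$ of gates (11) with fixed wiring. Its inputs are the deviations of $x$ and of the earlier broadcasts. For each processor $j$, some parameter vector $\theta_j$ will make $U$ output the deviation of that processor's value.

A gate (11) can copy either of its inputs. Hence, on $O(W)$ wires, $O(\log W)$ layers of fixed wiring can make every output copy any prescribed input. First permute each needed value to the left end of an interval as long as its multiplicity. Then spread it over the interval by copying at distances $1,2,4,\dots$. Finally, permute again. Both permutations can be realized by Beneš (1964) networks.

Reserve one of $W$ wires for each possible input and for each gate or constant of the simulated circuit. Wires that are not inputs start at zero. For $i=1,\dots,\Delta$, use one routing network and one layer of gates to compute the nodes at depth $i$ and copy all other wires. A last routing network selects the output. The circuit $U$ has $H=O(\Delta\log W)$ layers and $O(WH)$ gates.

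**The Degree in the Parameters.** Regard the parameters as indeterminates. Every wire of $U$ has zero constant term in $t$. We claim that the coefficient of $t^k$ on a wire in layer $l$ has degree at most $kl$ in the parameters.

This is clear for $l=0$. For $l,k\ge1$, the coefficient produced by (11) is

$$\alpha a'_k+\beta b'_k+\gamma\sum_{i=1}^{k-1}a'_ib'_{k-i},$$

where subscripts denote coefficients. By induction its degree is at most $1+k(l-1)\le kl$, as claimed.

**The Proof Polynomials.** Let $\theta(Z)$ be the vector of polynomials of degree less than $P$ with $\theta(j)=\theta_j$ for $j=1,\dots,P$. For $k=1,\dots,d$, and with the inputs of the stage held fixed, define

$$\hat h_k(Z)=[t^k]\,U\big(\theta(Z)\big).\tag{12}$$

By the degree bound, $\deg\hat h_k<dHP$.

Use $P'=3dHP$ processors, and replace the original stage by $d$ stages. In the $k$th of them, processor $\zeta\in\{1,\dots,P'\}$ broadcasts $\hat h_k(\zeta)$. It holds $\theta(\zeta)$ as constants, so this takes size $O(d^2WH)$ and depth $O(H\log(d+1))$.

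The values broadcast lie on a polynomial of degree less than $P'/3$. The first $P$ of them are the coefficients of $t^k$ of the original broadcasts, which are exactly the inputs that later stages need. In a final stage every processor computes $F(x)$ from these coefficients, so the values lie on a constant polynomial. This proves Theorem 1(b).

**Verifying the Transcript.** Suppose now that an error-correcting scheme with parameters $P,V,\Delta$ is given. The prover sends all of its at most $P\Delta$ broadcast values. Let $\lambda_0,\lambda_1,\dots$ be fewer than $P$ linear forms whose common kernel is the Reed–Solomon code.

The verifier draws $j\in\{1,\dots,P\}$ and $\xi\in\{1,\dots,2P\}$ uniformly. It accepts if $z$ equals the claimed output and every stage passes two tests:

1. The form $\sum_i\xi^i\lambda_i$ vanishes on the claimed values of the stage.
2. The circuit of processor $j$, run on $x$ and the claimed earlier values, returns the claimed $j$th value.

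The coefficients of the form depend only on the coins. The cost is thus $O(\Delta V)$ and the depth is $O(\Delta+\log V)$. The true transcript with $z=F(x)$ always passes.

If $z\ne F(x)$ and $z$ equals the claimed output, consider the first stage with a wrong value. If its claimed values are not a codeword, the first test evaluates a nonzero polynomial in $\xi$ of degree less than $P$. It then rejects with probability greater than $1/2$. If the claimed values are a codeword, they differ from the true codeword in more than $2P/3$ positions. All earlier values are correct, so the second test rejects with probability greater than $2/3$. This completes the proof of Theorem 1.

## Matching Proof Systems

It remains to show that the product bound is attained. The upper bounds use the following form of the sum-check protocol.

**The Sum-Check Protocol Recalled.** Suppose that

$$F(x)=\sum_{i=1}^KE(x,\theta_i),\tag{13}$$

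where the $\theta_i$ are constant vectors, and $E$ has a circuit of size $S$ and degree $O(1)$ in $\theta$. For fixed $r$ and positive integers $P,R$ with $P^rR\ge K$, there is an $r$-round proof system with

$$\text{message lengths }O(P)\quad\text{and}\quad\text{cost }O(P+RS).\tag{14}$$

To see this, multiply $E$ by one extra parameter so that the sum can be padded with zero terms. Index the terms by $\{1,\dots,P\}^r\times\{1,\dots,R\}$. For each value $j$ of the last index, interpolate the parameters by polynomials $\hat\theta_j(Z_1,\dots,Z_r)$ of degree less than $P$ in each variable. Then $\sum_jE(x,\hat\theta_j(Z))$ has degree $O(P)$ in each $Z_i$ and sums to $F(x)$ over $\{1,\dots,P\}^r$.

Apply the protocol of Lund et al. (1992), with challenges from a sufficiently large finite set. Each round sends one univariate polynomial and checks it in $O(P)$ operations. The final evaluation costs $O(RS)$, because the values of the $\hat\theta_j$ depend only on the coins. This gives (14).

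**The Triangle.** Here $F=\operatorname{tr}(ABC)$ for three $D\times D$ tables. We use two classical facts. If a polynomial has a circuit of size $S$, then its part that is trilinear in $A,B,C$ has tensor rank $O(S)$ (Strassen 1973; Baur and Strassen 1983). The border rank of $D\times D$ matrix multiplication is at least $D^\omega$ (Bini 1980). Passing to the limit gives $\underline L(F)=\Omega(D^\omega)$. Theorem 2 now yields $(p+1)^rV=\Omega(D^\omega)$.

For the upper bound, pad the matrices with zeros and split them into blocks of side $b=\lceil D^{v/\omega}\rceil$. Apply a rank decomposition for multiplying matrices of side $\lceil D/b\rceil$. It writes $F$ as a sum of $K\le D^{\omega-v+o(1)}$ terms $\operatorname{tr}(A_iB_iC_i)$, where $A_i,B_i,C_i$ are linear combinations of blocks.

Take the coefficients of these combinations as $\theta_i$. Then (13) holds with $E$ cubic in $\theta$ and

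$$S\le O(D^2)+b^{\omega+o(1)}\le D^{v+o(1)}.$$

Use (14) with $R=1$ and $P=\lceil K^{1/r}\rceil$. This proves Theorem 3(a).

**Complete Factor Graphs.** The first assertion of Theorem 3(b) follows from (1), since the degree is constant and every $p_i$ is at most $V$.

For the converse, let $n=(r+1)k$ and condition on $rk$ of the variables. Represent each of their $K=D^{rk}$ configurations by a list $\theta$ of indicator vectors. Given $\theta$, contract every table with the vectors of its conditioned variables, and multiply together the results that have the same remaining scope. In $O(D^a)$ operations this produces an instance of $K_{k,a}$ and one scalar.

Let $E(x,\theta)$ be the scalar times the partition function of that instance. Then (13) holds, and $E$ has bounded degree in $\theta$. The assumed circuit for $K_{k,a}$ reads at least $D^a$ entries, so $S=O(D^{k-\delta})$. Choose

$$P=\big\lceil D^{k-\delta/(r+1)}\big\rceil,\qquad R=\big\lceil D^{r\delta/(r+1)}\big\rceil.$$

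Then $P^rR\ge K$, and (14) gives cost $O(D^{k-\delta/(r+1)})=O(D^{(n-\delta)/(r+1)})$. This completes the proof of Theorem 3.
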